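# On a short convergence proof for split equality generalized mixed equilibrium and fixed point problems in $p$-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo and Ogbuisi stated a strong convergence theorem for a Halpern-type method in $p$-uniformly convex and uniformly smooth Banach spaces. The method solves a consistent split equality problem for two finite families of generalized mixed equilibrium problems and two left Bregman strongly nonexpansive mappings. We give a short proof of their theorem under their hypotheses, and we identify the limit as the solution nearest to the anchor in the Bregman sense. The proof consists of one inequality, obtained by averaging the three-point identity, and one weak compactness argument. It needs no prior bound on the iterates, no theory of Bregman projections, and no division into a monotone and a non-monotone case.

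*AMS Mathematics Subject Classification (2010):* 47H09; 47J25; 65K10; 90C25.

*Key words and phrases:* strong convergence; split equality problem; generalized mixed equilibrium problem; Bregman strongly nonexpansive mapping; Halpern iteration.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $F(T)$ for the fixed point set of a mapping $T:C\to C$.

Given $g:C\times C\to\mathbb R$, $\Phi:C\to E^*$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, put $K=\{x\in C:\varphi(x)<\infty\}$ and

$$G(x,y)=g(x,y)+\langle\Phi x,y-x\rangle+\varphi(y)-\varphi(x),\qquad x\in K,\ y\in C.\tag{1.1}$$

The *generalized mixed equilibrium problem* asks for a point of

$$EP(G)=\{x\in K: G(x,y)\ge0\ \text{ for all } y\in C\}.$$

The case $\Phi=0$, $\varphi=0$ is the equilibrium problem of Blum and Oettli [4]. We call $G$ *admissible on $C$* if $\Phi$ is continuous and monotone, $\varphi$ is proper, convex and lower semicontinuous, and the following hold for all $x,y,z\in C$:

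- (A1) $g(x,x)=0$;
- (A2) $g(x,y)+g(y,x)\le0$;
- (A3) $\limsup_{\lambda\downarrow0}g(x+\lambda(z-x),y)\le g(x,y)$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous.

Now let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Let $G_1^1,\dots,G_1^N$ be admissible on $C$, let $G_2^1,\dots,G_2^M$ be admissible on $Q$, and let $T:C\to C$ and $S:Q\to Q$. The *split equality problem* for these data has the solution set

$$\Omega=\Big\{(x,y):\ x\in F(T)\cap\bigcap_{i=1}^NEP(G_1^i),\ \ y\in F(S)\cap\bigcap_{j=1}^MEP(G_2^j),\ \ Ax=By\Big\}.\tag{1.2}$$

Mewomo and Ogbuisi [11, Theorem 3.1] approximate a point of $\Omega$ by a variant of Halpern's method [8]. Related methods were studied for relatively nonexpansive mappings [12], for Bregman strongly nonexpansive mappings [17], and for split feasibility problems [16]. The closest general theorem known to us is due to Aoyama, Kimura and Kohsaka. We quote it for mappings of the whole space, and for comparison only.

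**Theorem 1.1** ([1, Theorem 4.1]). *Let $E$ be smooth and uniformly convex, with normalized duality mapping $J_2$, and put $\phi(x,y)=\|x\|^2-2\langle J_2y,x\rangle+\|y\|^2$. Let $S_n:E\to E$ satisfy $F=\bigcap_nF(S_n)\ne\emptyset$ and $\phi(z,S_nx)\le\phi(z,x)$ for $x\in E$, $z\in F(S_n)$. Assume that, for every bounded sequence $\{z_n\}$:*

- *if $\phi(z,z_n)-\phi(z,S_nz_n)\to0$ for some $z\in F$, then $\phi(S_nz_n,z_n)\to0$;*
- *if $S_nz_n-z_n\to0$, then all weak cluster points of $\{z_n\}$ lie in $F$.*

*If $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the iterates $x_{n+1}=J_2^{-1}(\alpha_nJ_2u+(1-\alpha_n)J_2S_nx_n)$ converge strongly to the minimizer of $\phi(\cdot,u)$ on $F$.*

The arguments in [1] and [11] follow a common plan. They bound the iterates and estimate the effect of the anchor $u$ by a linear term. They then treat two cases, using the lemmas of Xu [20] and Maingé [10]. In [1] the linear term is controlled by the variational inequality for the projection onto the solution set. In [11, (3.34)] it is evaluated at a weak cluster point, and the sign condition that Xu's lemma requires is not verified.

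The two cases can be packaged into a lemma on real sequences [2, 9, 14]. They can also be avoided by comparing the residual of a step with $\alpha_n$. We use this device too, and we recall it from work on split problems in Hilbert spaces by Wang and Xu (see [18]). These refinements leave the boundedness step and the projection inequality in place.

Our simplification is to keep the anchor term exact. Let $h$ be the Bregman distance from the anchor and let $m=\min_\Omega h$. The error $\delta_n$ then satisfies

$$\delta_{n+1}\le(1-\alpha_n)\delta_n+\alpha_n\big[m-h(x_{n+1},y_{n+1})\big]-(\text{nonnegative residuals}).$$

If the last two terms together exceed $\alpha_n\varepsilon$, the new iterate lies in the bounded set $\{h<m-\varepsilon\}$ and the residuals are $O(\alpha_n)$. Infinitely many such steps would produce a point of $\Omega$ with $h<m$, which is impossible.

This one observation replaces the boundedness step, the convexity of $\Omega$, the projection inequality and the case distinction. The same inequality already contains the residuals of $T$ and $S$, so no auxiliary averaged sequences or composition theorems are needed. We have not found this form of the argument in the literature. Its ingredients are classical, and the two lemmas it uses are proved below.

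## 2. Preliminaries

Fix $1<q\le2\le p$ with $\frac1p+\frac1q=1$. In this section $E$ is $p$-uniformly convex and uniformly smooth. Its duality mapping $J=J_p^E$ is determined by $\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q$. We take two standard facts from Banach space geometry.

**(F1)** ([6]) $E$ is reflexive. The mapping $J$ is the derivative of $f=\frac1p\|\cdot\|^p$, is a bijection onto $E^*$ with inverse $J_q^{E^*}$, and is uniformly continuous on bounded sets.

**(F2)** ([19]) $E^*$ is $q$-uniformly smooth, and there is $c>0$ such that

$$\|\xi+\eta\|^q\le\|\xi\|^q+q\langle\eta,J^{-1}\xi\rangle+c\|\eta\|^q,\qquad \xi,\eta\in E^*.\tag{2.1}$$

With the arguments ordered as in [11], the *Bregman distance* is

$$\Delta(x,y)=\tfrac1q\|Jx\|^q-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$

It vanishes for $x=y$ and is nonnegative by Young's inequality. The function $\Delta(x,\cdot)$ is convex, continuous and coercive.

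The first formula below is the three-point identity [5]. Estimates like the second are used for split feasibility problems in [15].

**Lemma 2.1.** *For $x,y,z\in E$ and $\tau=c^{1-p}/p$,*

$$\Delta(x,y)=\Delta(x,z)+\Delta(z,y)+\langle Jz-Jx,y-z\rangle,\tag{2.2}$$

$$\Delta(z,y)\le\Delta(x,y)+\langle\eta,x-y\rangle+\tfrac cq\|\eta\|^q\quad\text{if } Jz=Jx+\eta,\tag{2.3}$$

$$\Delta(x,y)\ge\tau\|x-y\|^p.\tag{2.4}$$

*Proof.* Expanding the definition gives (2.2). Applying (2.1) to the term $\frac1q\|Jx+\eta\|^q$ of $\Delta(z,y)$ gives (2.3). For (2.4), take $\eta=c^{1-p}J(y-x)$ in (2.3) and use $\Delta(z,y)\ge0$. ∎

**Definition 2.2.** For $T:C\to C$, let $\widehat F(T)$ be the set of weak limits of sequences $\{z_n\}\subset C$ with $z_n-Tz_n\to0$. The mapping $T$ is *left Bregman strongly nonexpansive* if $\widehat F(T)\neq\emptyset$ and, for each $z\in\widehat F(T)$:

1. $\Delta(Tx,z)\le\Delta(x,z)$ for all $x\in C$;
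2. $\Delta(z_n,Tz_n)\to0$ whenever $\{z_n\}\subset C$ is bounded and $\Delta(z_n,z)-\Delta(Tz_n,z)\to0$.

Taking $x=z$ in the first condition gives $Tz=z$. Hence $\widehat F(T)=F(T)$, and in particular $F(T)$ is weakly sequentially closed.

Let $G$ be admissible on $C$. From (1.1) we see that $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$ for $x,y\in K$. Also, $G(x,\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. The *resolvent* $\operatorname{Res}_G x$ of $x\in E$, written $Res^f_G(x)$ in [11], is the unique $z\in K$ such that

$$G(z,y)+\langle Jz-Jx,y-z\rangle\ge0\qquad\text{for all }y\in C.\tag{2.5}$$

Remark 2.4 confirms that it is well defined. The next lemma collects known facts (compare [4, 13]). Its first part is Minty's argument.

**Lemma 2.3.** *Let $G$ be admissible on $C$.*

*(a) $EP(G)=\{z\in C:G(y,z)\le0\text{ for all }y\in K\}$. In particular, $EP(G)$ is weakly closed.*

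*(b) If $z=\operatorname{Res}_Gx$ and $y\in EP(G)$, then $\Delta(z,y)\le\Delta(x,y)-\Delta(x,z)$.*

*(c) If $z_n=\operatorname{Res}_Gx_n\rightharpoonup\bar z$ and $x_n-z_n\to0$, then $\bar z\in EP(G)$.*

*Proof.* (a) The inclusion $\subset$ follows from monotonicity. Conversely, suppose $G(y,z)\le0$ for all $y\in K$. Then $\varphi(z)<\infty$, so $z\in K$. For $y\in K$ and $0<\lambda<1$, the point $y_\lambda=z+\lambda(y-z)$ lies in $K$, and

$$0=G(y_\lambda,y_\lambda)\le\lambda G(y_\lambda,y)+(1-\lambda)G(y_\lambda,z)\le\lambda G(y_\lambda,y).$$

By (A3), the continuity of $\Phi$ and the lower semicontinuity of $\varphi$, we get $G(z,y)\ge\limsup_{\lambda\downarrow0}G(y_\lambda,y)\ge0$. For $y\in C\setminus K$ we have $G(z,y)=+\infty$.

(b) By (2.5) and (a), $\langle Jz-Jx,y-z\rangle\ge-G(z,y)\ge0$. Now apply (2.2).

(c) For $y\in K$, monotonicity, (2.5) and (F1) give

$$G(y,z_n)\le-G(z_n,y)\le\langle Jz_n-Jx_n,y-z_n\rangle\to0.$$

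Hence $G(y,\bar z)\le0$, and (a) applies. ∎

**Remark 2.4.** The convergence proof uses only inequality (2.5). For real-valued $\varphi$ its unique solvability is standard [13]. For completeness, here is the usual argument in a form that allows the value $+\infty$.

Let $H$ be the admissible bifunction obtained from $G$ by replacing $\varphi$ with $\varphi+\Delta(x,\cdot)$. For $y\in K$ put $Z_y=\{z\in C:H(y,z)\le0\}$. This set is closed and convex. It is bounded by (2.4), since $G(y,\cdot)$ has a continuous affine minorant. So it is weakly compact. If $z=\sum\lambda_iy_i$ is a convex combination of points of $K$, then

$$\sum\lambda_iH(y_i,z)\le-\sum\lambda_iH(z,y_i)\le-H(z,z)=0,$$

so $z\in\bigcup_iZ_{y_i}$. Fan's lemma [7] says that compact sets in a Hausdorff topological vector space with this covering property have a common point $z$. By Lemma 2.3(a), $z\in EP(H)$. For $y\in K$ and $0<\lambda<1$ we therefore have

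$$0\le H(z,z+\lambda(y-z))\le\lambda G(z,y)+\Delta(x,z+\lambda(y-z))-\Delta(x,z).$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives (2.5). If $z$ and $z'$ both solve (2.5), adding their inequalities gives $\Delta(z,z')+\Delta(z',z)=\langle Jz-Jz',z-z'\rangle\le0$, so $z=z'$.

## 3. Main Results

We use the same symbols $J$ and $\Delta$ in all three spaces. As in the estimate [11, (3.3)], $C_q$ and $D_q$ are constants for which (2.1) holds in $E_1^*$ and $E_2^*$, respectively. Scheme (3.1) below is that of [11], with names given to the intermediate points.

**Theorem 3.1.** *Suppose that the real Banach spaces $E_1,E_2,E_3$ are $p$-uniformly convex and uniformly smooth. Let $C,Q,A,B,G_1^i,G_2^j$ be as in (1.2), let $T:C\to C$ and $S:Q\to Q$ be left Bregman strongly nonexpansive, and assume $\Omega\ne\emptyset$. Choose $u,x_0\in E_1$ and $v,y_0\in E_2$. For $n\ge0$ put $e_n=Ax_n-By_n$ and*

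$$\begin{cases}
u_n^0=J^{-1}(Jx_n-t_nA^*Je_n),\quad u_n^i=\operatorname{Res}_{G_1^i}u_n^{i-1}\ \ (1\le i\le N),\quad u_n=u_n^N,\\[2pt]
v_n^0=J^{-1}(Jy_n+t_nB^*Je_n),\quad v_n^j=\operatorname{Res}_{G_2^j}v_n^{j-1}\ \ (1\le j\le M),\quad v_n=v_n^M,\\[2pt]
x_{n+1}=J^{-1}(\alpha_nJu+\beta_nJu_n+\gamma_nJTu_n),\\[2pt]
y_{n+1}=J^{-1}(\alpha_nJv+\beta_nJv_n+\gamma_nJSv_n).
\end{cases}\tag{3.1}$$

*Here $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, and*

- *(i) $\alpha_n\to0$;*
- *(ii) $\sum_n\alpha_n=\infty$;*
- *(iii) $0<a\le\beta_n,\gamma_n\le d<1$;*
- *(iv) $0<t\le t_n\le k<(q/\Lambda)^{1/(q-1)}$, where $\Lambda=C_q\|A\|^q+D_q\|B\|^q$ and $q/0=\infty$.*

*Then $\{(x_n,y_n)\}$ converges strongly to a point $(x^*,y^*)\in\Omega$. This point is the unique minimizer on $\Omega$ of*

$$h(x,y)=\Delta(u,x)+\Delta(v,y).$$

*Proof.* By Definition 2.2 and Lemma 2.3(a), $\Omega$ is weakly sequentially closed. The function $h$ is coercive and weakly lower semicontinuous on the reflexive space $E_1\times E_2$, so it attains its minimum $m$ over $\Omega$. Fix any minimizer $(x^*,y^*)$ and put

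$$\delta_n=\Delta(x_n,x^*)+\Delta(y_n,y^*).$$

By (2.4) it suffices to show that $\delta_n\to0$. Uniqueness of the minimizer then follows from uniqueness of limits.

**Step 1: the inequality.** Apply (2.3) with $\eta=-t_nA^*Je_n$ and with $\eta=t_nB^*Je_n$, and add the results. Since $Ax^*=By^*$, the pairings sum to $-t_n\langle Je_n,e_n\rangle=-t_n\|e_n\|^p$. Thus

$$\Delta(u_n^0,x^*)+\Delta(v_n^0,y^*)\le\delta_n-t_n\Big(1-\frac{\Lambda t_n^{q-1}}q\Big)\|e_n\|^p\le\delta_n-\kappa\|e_n\|^p,$$

where $\kappa=t(1-\Lambda k^{q-1}/q)>0$ by (iv). Applying Lemma 2.3(b) to each resolvent gives

$$\Delta(u_n,x^*)+\Delta(v_n,y^*)\le\delta_n-r_n,\tag{3.2}$$

where

$$r_n=\kappa\|e_n\|^p+\sum_{i=1}^N\Delta(u_n^{i-1},u_n^i)+\sum_{j=1}^M\Delta(v_n^{j-1},v_n^j).$$

Next, (2.2) says that for every $w\in E_1$,

$$\Delta(x_{n+1},x^*)=\Delta(w,x^*)-\Delta(w,x_{n+1})-\langle Jx_{n+1}-Jw,x^*-x_{n+1}\rangle.$$

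Average this over $w=u,\,u_n,\,Tu_n$ with weights $\alpha_n,\beta_n,\gamma_n$. The pairings cancel by the definition of $x_{n+1}$, as in the bias–variance identity for Bregman distances [3]. Dropping the term $-\gamma_n\Delta(Tu_n,x_{n+1})\le0$, we obtain

$$\begin{aligned}\Delta(x_{n+1},x^*)\le{}&(1-\alpha_n)\Delta(u_n,x^*)+\alpha_n\big[\Delta(u,x^*)-\Delta(u,x_{n+1})\big]\\&-\beta_n\Delta(u_n,x_{n+1})-\gamma_n\big[\Delta(u_n,x^*)-\Delta(Tu_n,x^*)\big].\end{aligned}$$

Add the corresponding inequality for $y_{n+1}$, and use (3.2) and $\beta_n,\gamma_n,1-\alpha_n\ge a$. This gives

$$\delta_{n+1}\le(1-\alpha_n)\delta_n+\alpha_n\big[m-h(x_{n+1},y_{n+1})\big]-a(r_n+s_n),\tag{3.3}$$

where

$$s_n=\Delta(u_n,x_{n+1})+\Delta(v_n,y_{n+1})+\big[\Delta(u_n,x^*)-\Delta(Tu_n,x^*)\big]+\big[\Delta(v_n,y^*)-\Delta(Sv_n,y^*)\big].$$

Every summand of $r_n$ and $s_n$ is nonnegative.

**Step 2: the compactness argument.** Let $\varepsilon>0$. We claim that

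$$\delta_{n+1}\le(1-\alpha_n)\delta_n+\alpha_n\varepsilon\qquad\text{for all large }n.\tag{3.4}$$

Suppose that this fails on an infinite set of indices, and let $n$ run through that set. By (3.3),

$$0\le a(r_n+s_n)<\alpha_n\big[m-\varepsilon-h(x_{n+1},y_{n+1})\big]\le\alpha_nm.$$

Hence $r_n+s_n\to0$ by (i), and $h(x_{n+1},y_{n+1})<m-\varepsilon$. Since $h$ is coercive and weakly lower semicontinuous, we may pass to a subsequence along which

$$(x_{n+1},y_{n+1})\rightharpoonup(\bar x,\bar y),\qquad h(\bar x,\bar y)\le m-\varepsilon.$$

Every summand of $r_n$ and $s_n$ tends to zero. Moreover, (2.3) with $x=y=x_n$ gives $\Delta(u_n^0,x_n)\le\frac{C_q}{q}k^q\|A\|^q\|e_n\|^p\to0$. By (2.4), the distance between consecutive points of the chain

$$x_n,\ u_n^0,\ u_n^1,\ \dots,\ u_n^N=u_n,\ x_{n+1}$$

tends to zero. So all of these points converge weakly to $\bar x$. Lemma 2.3(c) now gives $\bar x\in EP(G_1^i)$ for every $i$.

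The sequence $\{u_n\}\subset C$ is bounded, and $\Delta(u_n,x^*)-\Delta(Tu_n,x^*)\to0$. Definition 2.2 and (2.4) therefore give $u_n-Tu_n\to0$, whence $\bar x\in\widehat F(T)=F(T)$.

In the same way, $y_n\rightharpoonup\bar y$ and $\bar y\in F(S)\cap\bigcap_jEP(G_2^j)$. Finally, $A\bar x-B\bar y$ is the weak limit of $e_n$, which is $0$. Thus $(\bar x,\bar y)\in\Omega$ and $h(\bar x,\bar y)<m$. This contradiction proves (3.4).

**Conclusion.** If (3.4) holds for $n\ge n_0$, then by induction and (ii),

$$\delta_n-\varepsilon\le(\delta_{n_0}-\varepsilon)\prod_{l=n_0}^{n-1}(1-\alpha_l)\longrightarrow0.$$

So $\limsup_n\delta_n\le\varepsilon$ for every $\varepsilon>0$, and $\delta_n\to0$. ∎

The two corollaries in [11] are the following special cases. In each, $\Omega$ is formed from the reduced bifunctions.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, suppose that all the operators $\Phi$ in (1.1) vanish. Then (3.1) converges strongly to the minimizer of $h$ among the solutions of the split equality mixed equilibrium and fixed point problem.*

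**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, suppose that all the functions $\varphi$ in (1.1) vanish. Then (3.1) converges strongly to the minimizer of $h$ among the solutions of the split equality generalized equilibrium and fixed point problem.*

**Remark 3.4.** The proof does not use the upper bound $d$ in (iii) or the geometry of $E_3$. It remains valid for any real Banach space $E_3$ if $Je_n$ denotes any functional $\zeta_n$ with $\langle\zeta_n,e_n\rangle=\|e_n\|^p=\|\zeta_n\|^q$.

## 4. Numerical Example

The following example can be computed exactly. It shows which solution is selected when there are many.

**Example 4.1.** Let $E_1=E_2=E_3=C=Q=\mathbb R$, with $p=q=2$, $C_q=D_q=1$, $A=B=I$ and $N=M=1$. In both bifunctions take $g=0$ and $\Phi=0$, and let $\varphi$ equal $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Both resolvents are then $x\mapsto\max\{x,0\}$. With $Tx=Sx=\min\{x,1\}$, we have $\Omega=\{(\lambda,\lambda):0\le\lambda\le1\}$. Choose

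$$(u,v)=(3,1),\quad(x_0,y_0)=(4,2),\quad t_n=\tfrac12,\quad\alpha_n=\frac1{n+2},\quad\beta_n=\gamma_n=\frac{n+1}{2(n+2)}.$$

Conditions (i)–(iv) hold. Induction in (3.1) gives

$$u_n=v_n=1+\frac2{n+1},\qquad x_n=1+\frac3{n+1},\qquad y_n=1+\frac1{n+1}.$$

The limit $(1,1)$ is the minimizer of $h(x,y)=\frac12(x-3)^2+\frac12(y-1)^2$ on $\Omega$, as Theorem 3.1 predicts.

## References

[1] Aoyama, K., Kimura, Y., and Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628 (2012).

[2] Aoyama, K., and Toyoda, M. Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018).

[3] Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *J. Mach. Learn. Res. 6* (2005), 1705–1749.

[4] Blum, E., and Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Student 63* (1994), 123–145.

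[5] Chen, G., and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim. 3* (1993), 538–543.

[6] Cioranescu, I. *Geometry of Banach spaces, duality mappings and nonlinear problems.* Kluwer, Dordrecht, 1990.

[7] Fan, K. A generalization of Tychonoff's fixed point theorem. *Math. Ann. 142* (1961), 305–310.

[8] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc. 73* (1967), 957–961.

[9] He, S., and Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* (2013), Art. ID 942315.

[10] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal. 16* (2008), 899–912.

[11] Mewomo, O. T., and Ogbuisi, F. U. On split equality for finite family of generalized mixed equilibrium problem and fixed point problem in real Banach spaces. *Novi Sad J. Math. 50*, 2 (2020), 73–106.

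[12] Nilsrakoo, W., and Saejung, S. Strong convergence theorems by Halpern–Mann iterations for relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput. 217* (2011), 6577–6586.

[13] Reich, S., and Sabach, S. Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. *Nonlinear Anal. 73* (2010), 122–135.

[14] Saejung, S., and Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal. 75* (2012), 742–750.

[15] Schöpfer, F., Schuster, T., and Louis, A. K. An iterative regularization method for the solution of the split feasibility problem in Banach spaces. *Inverse Problems 24* (2008), 055008.

[16] Shehu, Y., Iyiola, O. S., and Enyi, C. D. An iterative algorithm for solving split feasibility problems and fixed point problems in Banach spaces. *Numer. Algorithms 72* (2016), 835–864.

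[17] Suantai, S., Cho, Y. J., and Cholamjiak, P. Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces. *Comput. Math. Appl. 64* (2012), 489–499.

[18] Wang, F., and Xu, H.-K. Weak and strong convergence of two algorithms for the split fixed point problem. *Numer. Math. Theory Methods Appl. 11*, 4 (2018), 770–781.

[19] Xu, H.-K. Inequalities in Banach spaces with applications. *Nonlinear Anal. 16* (1991), 1127–1138.

[20] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc. (2) 66* (2002), 240–256.
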